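# Nonparametric logit, softmax, count and mixed problems with Skew Gaussian Processes: conjugacy up to an exponentially small error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skew Gaussian Processes (SkewGPs) are Gaussian processes conditioned on finitely many latent inequalities, whose number is the latent dimension. Benavoli, Azzimonti and Piga proved that they are conjugate with the product of a normal and an affine probit likelihood. We extend this theorem to likelihoods that also contain $m$ logit, Poisson, negative binomial, survival or other totally positive factors, or softmax factors with $m$ alternatives in total. For every SkewGP prior and every dataset, the posterior process is within total variation $\varepsilon$ of a single SkewGP with $O(m\log(m/\varepsilon))$ additional latent dimensions. The implied constant is absolute, and the resulting closed-form marginal likelihood has relative error at most $\varepsilon$. We also prove that a likelihood is conjugate in the limit if and only if it is log-concave. Lower bounds show that $m$ dimensions can be necessary, that the dimension must grow as $\varepsilon\to0$, and that a general log-concave factor can cost a power of $1/\varepsilon$.

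## 1 Introduction

A Gaussian Process (GP) prior gives a GP posterior when the observations are normal. Benavoli et al. (2021) showed that SkewGPs play the same role for any combination of normal and probit observations. The posterior process and the marginal likelihood then have closed forms, and one truncated normal sample serves for prediction at all test points.

Those models arise by observing or thresholding Gaussian variables. Many standard likelihoods, including the logit, the softmax and the Poisson, are not built in this way. We show that the same formulas cover them too, with an error that decreases exponentially in the number of latent dimensions spent on each observation. Table 1 summarises the results.

| Factors added to the normal and probit likelihood | Additional dimension sufficient for error $\varepsilon$ | Necessary in the worst case |
|---|---|---|
| none (Benavoli et al., 2021) | $0$ | $0$ |
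| logit, softmax | $Cm\log(2m/\varepsilon)$ | order $m$ |
| totally positive | $Cm\log(2m/\varepsilon)$ | $m$; and $c\sqrt{\log(1/\varepsilon)}$ for $m=1$ |
| univariate log-concave | $Cm^{3/2}\varepsilon^{-1/2}$ | $c\,\varepsilon^{-1/4}/\sqrt{\log(1/\varepsilon)}$ for $m=1$ |

*Table 1. Cost of conjugacy. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.*

### 1.1 Types of observations and likelihood models

Let $X$ be a set of $n$ distinct inputs and $\mathbf f=f(X)\in\mathbb R^n$. Below, $t$ is a linear function of $\mathbf f$, such as $f(\mathbf x_i)$, or $f(\mathbf x_i)-f(\mathbf x_j)$ for a preference.

**Binary, ordinal and preference.** Binomial logit and Bradley–Terry observations contribute factors $e^{yt}(1+e^t)^{-N}$. An ordinal logit observation contributes two shifted factors of this kind, because
$$\operatorname{expit}(b-t)-\operatorname{expit}(a-t)=(1-e^{a-b})\operatorname{expit}(b-t)\operatorname{expit}(t-a).$$

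**Counts and durations.** Poisson counts and exponential or Weibull lifetimes, possibly right-censored, contribute $\exp(yt-he^t)$ with $h>0$. Negative binomial counts contribute $e^{yt}(1+e^t)^{-N}$ with real $N>0$.

**Robust numeric.** Laplace and quantile regression contribute an asymmetric Laplace density.

**Choices.** A choice among $r\ge2$ alternatives contributes
$$S_r(\mathbf t)=\frac{e^{t_1}}{e^{t_1}+\dots+e^{t_r}}.$$
Multiclass logit, Plackett–Luce and Cox partial likelihoods are products of such terms.

**Mixed.** Write $\phi_k(\cdot;\Sigma)$ and $\Phi_k(\cdot;\Sigma)$ for the PDF and CDF of $N_k(0,\Sigma)$, with $\Sigma$ positive definite and $\phi_0=\Phi_0=1$. The likelihood of Benavoli et al. (2021) is
$$L_0(\mathbf f)=\phi_{m_r}(Y-A\mathbf f;R)\,\Phi_{m_a}(Z+W\mathbf f;\Sigma).\tag{1}$$
We study
$$L(\mathbf f)=L_0(\mathbf f)\prod_{i=1}^{m_p}\ell_i(\mathbf w_i^T\mathbf f)\prod_{j=1}^{m_c}S_{r_j}(B_j\mathbf f+\mathbf b_j),\qquad m:=m_p+\sum_j r_j.\tag{2}$$
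Here $\mathbf w_i\ne0$, and each $\ell_i$ is a Pólya frequency factor. This class, defined in Section 2.3, contains all the univariate examples above.

**State of the art.** Durante (2019) proved that unified skew-normal (SUN) priors are conjugate with the probit likelihood. This was extended to processes (Benavoli et al., 2020, 2021), multinomial probit models (Fasano and Durante, 2022), rounded Gaussian data (Kowal and Wu, 2021) and linear constraints (Benavoli and Azzimonti, 2024). Anceschi et al. (2023) unify the parametric theory, including tobit models, under the form (1).

Other likelihoods have been reached by enlarging the family of distributions. Karling et al. (2024) use skew-elliptical laws. Onorati and Liseo (2022) treat the logit through Gaussian scale mixtures, and Polson et al. (2013) make it conditionally Gaussian. Skewed approximations of general posteriors are studied by Durante et al. (2024) and Pozza et al. (2024), with errors that vanish as the sample size grows.

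To our knowledge, no earlier result gives arbitrary accuracy for (2) within the SkewGP family on a fixed dataset, or bounds the latent dimension this requires.

Section 2 fixes notation and Section 3 contains the main results. Section 4 discusses sampling and gives the lower bounds. Section 5 treats acquisition functions. Proofs are collected in Appendix A.

## 2 Background on Skew Gaussian Processes and Pólya frequency functions

### 2.1 SkewGP and its additive representation

Let $f_0$ be a GP with mean $\xi$ and covariance $\Omega$. Let $\mathbf v\sim N_s(0,\Gamma)$ be jointly Gaussian with it, and let $\Lambda(\mathbf x)=\operatorname{Cov}(f_0(\mathbf x),\mathbf v)$, a row vector. Assume that $(f_0(X),\mathbf v)$ is nondegenerate for every finite $X$. The law of $f_0$ given $\mathbf v+\gamma>0$ is $\mathrm{SkewGP}_s(\xi,\Omega,\Lambda,\gamma,\Gamma)$. The usual skewness function is $\Delta(\mathbf x)=\Lambda(\mathbf x)/\sqrt{\Omega(\mathbf x,\mathbf x)}$. One can always increase $s$ by adding independent latent coordinates.

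With all functions evaluated at $X$, the vector $\mathbf f$ has the $\mathrm{SUN}_{n,s}$ density (Arellano-Valle and Azzalini, 2006)
$$p(\mathbf f)=\phi_n(\mathbf f-\xi;\Omega)\,\frac{\Phi_s(\gamma+\Lambda^T\Omega^{-1}(\mathbf f-\xi);\Gamma-\Lambda^T\Omega^{-1}\Lambda)}{\Phi_s(\gamma;\Gamma)}.$$
Equivalently,
$$\mathbf f=\xi+\mathbf r_0+\Lambda\Gamma^{-1}\mathbf r_1,\tag{3}$$
where $\mathbf r_0\sim N_n(0,\Omega-\Lambda\Gamma^{-1}\Lambda^T)$ is independent of $\mathbf r_1\sim(\mathbf v\mid\mathbf v+\gamma>0)$.

For a likelihood $L$, the marginal likelihood is $\mathbb EL=\int Lp$. The posterior $\Pi_L$ is the law of the whole process that has density $L(f(X))/\mathbb EL$ with respect to the prior.

### 2.2 Exact conjugacy

**Proposition 1** (Benavoli et al., 2021, Theorem 3 and Corollary 3). *Let $G=A^T(A\Omega(X,X)A^T+R)^{-1}$, $\mathbf e=Y-A\xi(X)$ and*
$$\Lambda_1(\mathbf x)=[\Lambda(\mathbf x),\ \Omega(\mathbf x,X)W^T],\quad \gamma_1=\begin{bmatrix}\gamma\\ Z+W\xi(X)\end{bmatrix},\quad \Gamma_1=\begin{bmatrix}\Gamma&\Lambda(X)^TW^T\\ W\Lambda(X)&W\Omega(X,X)W^T+\Sigma\end{bmatrix}.$$
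*Then $\Pi_{L_0}$ is a $\mathrm{SkewGP}_{s+m_a}$ with parameters*
$$\begin{aligned}
\tilde\xi(\mathbf x)&=\xi(\mathbf x)+\Omega(\mathbf x,X)G\mathbf e,&\tilde\gamma&=\gamma_1+\Lambda_1(X)^TG\mathbf e,\\
\tilde\Omega(\mathbf x,\mathbf x')&=\Omega(\mathbf x,\mathbf x')-\Omega(\mathbf x,X)GA\,\Omega(X,\mathbf x'),&\tilde\Gamma&=\Gamma_1-\Lambda_1(X)^TGA\Lambda_1(X),\\
\tilde\Lambda(\mathbf x)&=\Lambda_1(\mathbf x)-\Omega(\mathbf x,X)GA\Lambda_1(X),
\end{aligned}\tag{4}$$
*and*
$$\mathbb EL_0=\phi_{m_r}(\mathbf e;A\Omega(X,X)A^T+R)\,\frac{\Phi_{s+m_a}(\tilde\gamma;\tilde\Gamma)}{\Phi_s(\gamma;\Gamma)}.\tag{5}$$

### 2.3 Log-concave and Pólya frequency functions

Products, marginals and convolutions of log-concave functions are log-concave (Prékopa, 1973). In particular, $p$ and $L_0$ are log-concave. A real-valued log-concave function grows at most exponentially, so it is integrable against $p$.

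A *Pólya frequency (PF) density* is the density of
$$\mu+\sigma\zeta+\sum_{j\ge1}a_j(E_j-1),\qquad 0<\sigma^2+\sum_ja_j^2<\infty,\tag{6}$$
where $\zeta$ is standard normal, the $E_j$ are standard exponential, and all are independent. Schoenberg (1951) showed that these are exactly the densities $g$ for which the kernel $g(x-y)$ is totally positive. They are log-concave. A *PF factor* is a function $\kappa e^{\lambda t}g(t)$ with $\kappa>0$, $\lambda\in\mathbb R$ and $g$ a PF density.

An integrable PF factor is a multiple of a PF density. Indeed, the moment generating function of (6) is $e^{\mu z+\sigma^2z^2/2}\prod_je^{-a_jz}/(1-a_jz)$. Integrability forces $a_j\lambda<1$ for all $j$, and tilting by $e^{\lambda t}$ replaces $a_j$ with $a_j/(1-a_j\lambda)$ and shifts $\mu$ by a finite amount.

By the Weierstrass product for the gamma function, the logarithm of a gamma variable of shape $\alpha$ has the form (6) with $a_j=-1/(\alpha+j-1)$. Its density is proportional to $\exp(\alpha t-e^t)$. The difference of two independent such variables has density proportional to $e^{\alpha t}(1+e^t)^{-\alpha-\beta}$. An asymmetric Laplace variable is a difference of two scaled exponentials. Hence all the univariate factors in Section 1.1 are PF factors.

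## 3 Approximate conjugacy of SkewGP

We first describe a class of functions that are limits of affine probit likelihoods of a fixed dimension. We then approximate PF and softmax factors within this class.

### 3.1 Polyhedral likelihood

Call $F$ *polyhedral of order $k$* if
$$F(\mathbf f)=\int_{\mathbb R^q}\mathbb 1\{B\mathbf u\le\mathbf z+D\mathbf f\}\,e^{-Q(\mathbf u)}\,d\mathbf u,\tag{7}$$
where $q\ge0$, $Q$ is a convex polynomial of degree at most two, and the system has at most $k$ inequalities. Such functions are log-concave. The definition and Tonelli's theorem give the following rules.

* Positive multiples and affine substitutions preserve the order, and orders add under products.
* The indicator of an interval has order 2.
* For affine $\chi_1,\dots,\chi_k$, the function $\exp(\min_i\chi_i)=\int\mathbb 1\{u\le\chi_i\ \forall i\}\,e^u\,du$ has order $k$. In particular, an exponential density has order 2.
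* Integrating out arguments against a weight $e^{-Q}$, with $Q$ as above, preserves the order. Thus orders add under convolution, and convolution with a normal density preserves the order.

**Lemma 1.** *Let $F$ be polyhedral of order $k$ and integrable for a finite, absolutely continuous measure $\nu$. Then $F$ is a limit in $L^1(\nu)$ of functions $\kappa\,\Phi_k(Z'+W'\mathbf f;\Sigma')$. If $F$ is finite and positive everywhere, it is also a uniform limit of such functions on any given compact set.*

### 3.2 Pólya frequency likelihood

The next lemma is the main technical step.

**Lemma 2.** *For every PF density $g$ and every $0<\eta\le1/2$, there is a bounded polyhedral function $\tilde g$ of order at most $C\log(1/\eta)$ with $\|g-\tilde g\|_1\le\eta$.*

Truncating the series (6) is not enough: for the logistic density, the terms after the $k$-th have variance of order $1/k$. We keep the largest terms and replace the remainder by a piecewise log-affine function with the same first $k$ moments. When the retained terms are large enough, convolving with them makes the discrepancy exponentially small. Otherwise the remainder is close to normal, and we extract from it a Gaussian component that does the smoothing.

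Moment matching followed by smoothing is the device used for normal mixtures by Ghosal and van der Vaart (2001). Their atomic mixing measures would destroy log-concavity. We use instead a version of the extremal principle of Fradelizi and Guédon (2006) and Eskenazis et al. (2018).

An $L^1$ bound alone does not control a posterior that lies far in the tail of a factor. Closure of the PF class under tilting removes this difficulty.

**Lemma 3.** *Let $\rho$ be an integrable log-concave function on $\mathbb R^n$, let $\mathbf w\neq0$, and let $\ell$ be log-concave on $\mathbb R$ with $0<\int\rho(\mathbf f)\ell(\mathbf w^T\mathbf f)\,d\mathbf f<\infty$. For $0<\eta\le1/2$ there is a bounded polyhedral $\tilde\ell$ such that*
$$\int\rho(\mathbf f)\,|\ell-\tilde\ell|(\mathbf w^T\mathbf f)\,d\mathbf f\le\eta\int\rho(\mathbf f)\,\ell(\mathbf w^T\mathbf f)\,d\mathbf f.$$
*Its order is at most $C\log(1/\eta)$ if $\ell$ is a PF factor, and at most $C\eta^{-1/2}$ in general.*

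### 3.3 Softmax likelihood

For the softmax, and hence for the logit, the approximation holds in relative error and does not involve the prior.

**Theorem 1.** *For $r\ge2$ and $0<\eta\le1/2$, there is a polyhedral $F$ of order $k\le Cr\log(r/\eta)$ with $|F/S_r-1|\le\eta/2$ on all of $\mathbb R^r$. Consequently, for every compact $K\subset\mathbb R^r$ there are $\kappa,Z',W',\Sigma'$ with*
$$\sup_{\mathbf t\in K}\left|\frac{\kappa\,\Phi_k(Z'+W'\mathbf t;\Sigma')}{S_r(\mathbf t)}-1\right|\le\eta .$$

The dimension $k$ does not depend on $K$.

### 3.4 Mixed likelihood

We can now state the main result.

**Theorem 2.** *Consider any $\mathrm{SkewGP}_s$ prior, any likelihood (2) with $m\ge1$ and $\mathbb EL>0$, and any $0<\varepsilon<1$. There are an integer*
$$k\le C\,m\log(2m/\varepsilon)$$
*and a likelihood $\tilde L(\mathbf f)=\kappa\,L_0(\mathbf f)\,\Phi_k(Z'+W'\mathbf f;\Sigma')$ such that*
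$$\mathbb E|L-\tilde L|\le\varepsilon\,\mathbb EL,\qquad d_{TV}(\Pi_L,\Pi_{\tilde L})\le\varepsilon.\tag{8}$$
*The process $\Pi_{\tilde L}$ is a $\mathrm{SkewGP}_{s+m_a+k}$. Its parameters are given by (4), with $Z,W,\Sigma$ replaced by*
$$\begin{bmatrix}Z\\Z'\end{bmatrix},\qquad\begin{bmatrix}W\\W'\end{bmatrix},\qquad\begin{bmatrix}\Sigma&0\\0&\Sigma'\end{bmatrix}.$$
*If the $\ell_i$ are arbitrary log-concave functions, the same holds with $k\le Cm^{3/2}\varepsilon^{-1/2}$.*

For $m=0$ one takes $k=0$ and $\tilde L=L$, which is Proposition 1. The bound on $k$ is independent of the kernel, the inputs, the size of the counts and any conflict between prior and data. The distance in (8) is between laws of processes, so it covers all test points jointly.

**Corollary 1.** *With the parameters of Theorem 2,*
$$(1-\varepsilon)\,\mathbb EL\le\kappa\,\phi_{m_r}(\mathbf e;A\Omega(X,X)A^T+R)\,\frac{\Phi_{s+m_a+k}(\tilde\gamma;\tilde\Gamma)}{\Phi_s(\gamma;\Gamma)}\le(1+\varepsilon)\,\mathbb EL.$$

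### 3.5 General likelihood

If the latent dimension is unrestricted, the likelihoods that can be treated have a complete description.

**Theorem 3.** *Let $L:\mathbb R^n\to[0,\infty)$ have a positive, finite integral against every normal density. The following are equivalent.*

1. *$L$ equals a log-concave function almost everywhere.*
2. *For every SkewGP prior, $\Pi_L$ is a total variation limit of SkewGPs.*
3. *For every GP prior, the posterior of $\mathbf f$ is a weak limit of SUN distributions.*

## 4 Sampling from the posterior and size of the latent dimension

Samples from $\Pi_{\tilde L}$ are obtained from (3). The truncated vector $\mathbf r_1$ has dimension $s+m_a+k$ and does not depend on the test points. When $s,m_r,m_a,m=O(n)$, the matrix factorisations take $O(n^3\log^3(2n/\varepsilon))$ operations once $\tilde L$ is given. The next theorem limits how far the latent dimension can be reduced. It applies to every SkewGP, however constructed.

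**Theorem 4.** *In each case below there are a GP prior and a likelihood of the stated type such that every SkewGP within total variation $\varepsilon$ of the posterior has latent dimension at least $s_*$.*

* *(a) For any $m$ and $\varepsilon\le10^{-3}$: $m$ binary logit observations, with $s_*=m$.*
* *(b) For all sufficiently small $\varepsilon$: one PF factor, with $s_*=c\sqrt{\log(1/\varepsilon)}$.*
* *(c) For all sufficiently small $\varepsilon$: one univariate log-concave factor, with $s_*=c\,\varepsilon^{-1/4}/\sqrt{\log(1/\varepsilon)}$.*

By (a), the first bound in Theorem 2 is optimal up to its logarithmic factor. By (b), no bound independent of $\varepsilon$ is possible. By (c), the exponential rate fails if total positivity is weakened to log-concavity.

## 5 Application to active learning and optimisation

By (8), every functional of $f$ with values in $[0,1]$ has expectations under $\Pi_L$ and $\Pi_{\tilde L}$ that differ by at most $\varepsilon$. This covers predictive probabilities and the probability of improvement. For upper credible bounds, the $u$-quantile of $f(\mathbf x)-f(\mathbf x_r)$ under $\Pi_{\tilde L}$ lies between the true quantiles of levels $u-\varepsilon$ and $u+\varepsilon$.

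The disagreement criterion used for active learning by Benavoli et al. (2021) is $\mathsf h(E\pi_{\mathbf x})-E\,\mathsf h(\pi_{\mathbf x})$, where $\pi_{\mathbf x}$ is the class probability and $\mathsf h$ is the binary entropy. Since $|\mathsf h(u)-\mathsf h(v)|\le\mathsf h(|u-v|)$, its error is at most $\mathsf h(\varepsilon)+\varepsilon\log2$ for $\varepsilon\le1/2$. All these bounds are uniform in $\mathbf x$.

## 6 Conclusions

The closed forms for normal and probit observations extend to logit, softmax, count and survival observations, at a logarithmic cost in latent dimension per factor. In the limit they extend exactly to the log-concave likelihoods.

These are representation theorems. We have not optimised the constants or bounded the time needed to compute $\tilde L$. For a general PF factor, the construction uses two quantiles of a one-dimensional posterior marginal, although the polyhedral function of Theorem 1 is universal. Whether one PF factor requires dimension of order $\log(1/\varepsilon)$, $\sqrt{\log(1/\varepsilon)}$ or something in between remains open.

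## Appendix A Proofs

### Proof of Lemma 1

Pad the system in (7) to $k$ rows with the inequality $0\le1$, and replace any row $0\le0$ by $0\le1$. Let $F_\theta$ be (7) with $Q+\theta|\mathbf u|^2$ in place of $Q$. Then $F_\theta\uparrow F$ as $\theta\downarrow0$, pointwise and in $L^1(\nu)$. Moreover, $F_\theta(\mathbf f)=\kappa P(BU\le\mathbf z+D\mathbf f)$ for a nondegenerate Gaussian vector $U$.

Adding independent $N_k(0,\tau^2I)$ noise to $BU$ gives
$$F_{\theta,\tau}(\mathbf f)=\kappa\,\Phi_k\big(\mathbf z-B\,EU+D\mathbf f;\ B\operatorname{Cov}(U)B^T+\tau^2I\big)\le\kappa.$$
As $\tau\to0$, this tends to $F_\theta(\mathbf f)$ unless some row holds with equality with positive probability. That can happen only for a zero row of $B$, and hence only for $\mathbf f$ in finitely many hyperplanes. Dominated convergence proves the first claim.

If $F$ is finite and positive, the logarithms of $F$, $F_\theta$ and $F_{\theta,\tau}$ are finite and concave. For such functions, convergence on a dense set implies locally uniform convergence (Rockafellar, 1970, Theorem 10.8). ∎

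### Matching moments

Call $q$ *log-polygonal* if $q=e^\psi\mathbb 1_J$, where $J$ is a compact interval and $\psi$ is continuous and concave with finitely many affine pieces. Every nonzero integrable log-concave function on $\mathbb R$ is an $L^1$ limit of log-polygonal functions below it. To see this, interpolate its logarithm on compact intervals inside its support.

**Lemma 4.** *For a log-polygonal $q$ on $J$ and $k\ge1$, there is a log-polygonal $\tilde q$ on $J$ with at most $2k+1$ pieces and the same moments of orders $0,\dots,k-1$. It is polyhedral of order $2k+3$.*

*Proof.* Consider the continuous concave functions $\tilde\psi$ on $J$ that are affine between the knots of $\psi=\log q$, agree with $\psi$ at both endpoints, and give the required moments. They form a nonempty closed subset of a finite-dimensional space.

This set is bounded. Each member is at least the smaller endpoint value $b$. If its maximum is $b+d$, it is at least $b+d/2$ on half of $J$, so the fixed mass bounds $d$.

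Choose a member maximising $\int_Jt^ke^{\tilde\psi}$. Suppose its slope strictly decreases at $r$ interior points, and let $h_1,\dots,h_r$ be the hat functions of the partition they define. For small $\theta\in\mathbb R^r$, the function $\tilde\psi+\sum_i\theta_ih_i$ is concave and has the same endpoint values.

The map from $\theta$ to the moments of orders $0,\dots,k$ cannot have a surjective derivative at $0$. Otherwise we could increase the last moment while fixing the others. Hence some nonzero polynomial $P$ of degree at most $k$ satisfies $\int Ph_ie^{\tilde\psi}=0$ for all $i$. It has a zero in each of the disjoint open intervals $\{h_i>0\}$ with $i$ odd. Thus $r\le2k$. ∎

### Proof of Lemma 2

Let $c_0\le1/120$ be a small absolute constant, fixed in Step 4. For a large integer $k$, put
$$a=k^{-1/2},\qquad M=c_0\sqrt k.$$
Call a quantity *negligible* if it is at most $Ce^{-ck}$. This property survives multiplication by a fixed power of $k$. It suffices to construct $\tilde g$ of order $6k+5$ with negligible error.

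**Step 1: tail bounds.** Let $S=\sigma\zeta+\sum_jb_j(E_j-1)$, with all $|b_j|\le a$ and $\operatorname{Var}S\le2$. Since $-\log(1-x)-x\le x^2$ for $|x|\le1/2$, we have $Ee^{zS}\le e^{2z^2}$ for real $|z|\le\sqrt k/2$. Taking $z=\pm M/8$ gives
$$P(|S|>M/2)\le2e^{-M^2/32}.\tag{9}$$

Call $S$ *smoothing* if, in addition, $\operatorname{Var}S\ge1$. Concavity of the logarithm gives $\log(1+b_j^2\omega^2)\ge kb_j^2\log(1+\omega^2/k)$, and also $\sigma^2\omega^2\ge k\sigma^2\log(1+\omega^2/k)$. So a smoothing $S$ satisfies $|Ee^{i\omega S}|\le(1+\omega^2/k)^{-k/2}$, and
$$\int_{|\omega|>4M}|Ee^{i\omega S}|\,d\omega\le\pi\sqrt k\,(1+16c_0^2)^{1-k/2}.\tag{10}$$
Both (9) and (10) are negligible.

**Step 2: compression.** *Let $S$ be smoothing, with density $p_S$. Let $q$ be log-concave, supported in $[-M,M]$, with mass in $(0,k]$. Then some log-polygonal $\tilde q$ of order $2k+3$ makes $\|p_S*(q-\tilde q)\|_1$ negligible.*

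We may assume that $q$ is log-polygonal, and we take $\tilde q$ from Lemma 4. By Taylor's formula and equality of moments, the Fourier transforms of $q$ and $\tilde q$ differ on $|\omega|\le4M$ by at most
$$2k\,\frac{(4M^2)^k}{k!}\le2k\,(4ec_0^2)^k.$$
Elsewhere they differ by at most $2k$. Fourier inversion and (10) show that $\|p_S*(q-\tilde q)\|_\infty$ is negligible, and hence so is the $L^1$ norm on $[-2M,2M]$. Outside that interval, the $L^1$ norm is at most $2kP(|S|>M)$, which is negligible by (9).

**Step 3: splitting the series.** In (6), translate so that $\mu=0$ and arrange that $|a_1|\ge|a_2|\ge\cdots$. Write the variable as $H+V$, where
$$H=\sum_{j\le2k}a_j(E_j-1),\qquad V=\sigma\zeta+\sum_{j>2k}a_j(E_j-1).$$
Convolution with the law of $H$ does not increase $L^1$ distances and adds at most $4k$ to the order. If $V=0$, then $g$ itself has order $4k$. Otherwise rescale so that
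$$\max\{\,k\,a_{2k+1}^2,\ \tfrac12\operatorname{Var}V\,\}=1.$$
Then $V$ satisfies (9).

Suppose first that $|a_{2k+1}|=a$. For $j\le2k$, put $\lambda_j=a/|a_j|\le1$. The ratio
$$\frac{1-i\lambda_ja_j\omega}{1-ia_j\omega}=\lambda_j+\frac{1-\lambda_j}{1-ia_j\omega}$$
is a characteristic function. So $H$ is distributed as $S=\sum_{j\le2k}\lambda_ja_j(E_j-1)$ plus an independent variable. This $S$ has variance 2 and is smoothing. Apply Step 2 to $q=p_V\mathbb 1_{[-M,M]}$ and set $\tilde g=p_H*\tilde q$. Then
$$\|g-\tilde g\|_1\le P(|V|>M)+\|p_S*(q-\tilde q)\|_1,$$
which is negligible.

**Step 4: extracting a Gaussian component.** In the remaining case $\operatorname{Var}V=2$, so $V$ is smoothing. Let $\Psi(z)=\log Ee^{zV}-z^2/2$. This function is analytic for $|z|<\sqrt k$, and $\Psi(0)=\Psi'(0)=0$. Using $|(1-x)^{-2}-1|\le6|x|$ for complex $|x|\le1/2$, we get
$$|\Psi''(z)-1|\le\sum_{j>2k}a_j^2\,|(1-a_jz)^{-2}-1|\le\beta:=60c_0\le\tfrac12\qquad(|z|\le5M).\tag{11}$$
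Define the real function
$$q_0(y)=\frac1{2\pi i}\int_{-4iM}^{4iM}e^{\Psi(z)-zy}\,dz.$$
By (11), $\operatorname{Re}\Psi(i\omega)\le-\omega^2/4$ on the path, so $|q_0|\le1$ on $\mathbb R$. With $\phi$ the standard normal density,
$$(\phi*q_0)(t)=\frac1{2\pi}\int_{-4M}^{4M}e^{-i\omega t}\,Ee^{i\omega V}\,d\omega.$$
Thus $\|\phi*q_0-p_V\|_\infty$ is negligible by (10).

We claim that $q_0$ is positive and log-concave on $[-M,M]$. Fix $y$ in this interval. By (11), there is a saddle point $\theta\in[-2M,2M]$ with $\Psi'(\theta)=y$. For $|\theta+w|\le5M$, Taylor's formula gives
$$\Psi(\theta+w)-\Psi(\theta)-wy=(1+\epsilon(w))\,w^2/2,\qquad|\epsilon(w)|\le\beta.$$
For $j=0,1,2$, put
$$I_j=\frac1{2\pi i}\int_{-\theta-4iM}^{-\theta+4iM}w^je^{(1+\epsilon(w))w^2/2}\,dw.$$
With $\theta$ held fixed, $(-\partial_y-\theta)^jq_0(y)=e^{\Psi(\theta)-\theta y}I_j$. Hence the $I_j$ are real, and
$$q_0(y)q_0''(y)-q_0'(y)^2=e^{2(\Psi(\theta)-\theta y)}\,(I_0I_2-I_1^2).\tag{12}$$

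Move the path to the segment $[-4iM,4iM]$, joined to the original endpoints by two horizontal segments. The rectangle swept out satisfies $|\theta+w|\le\sqrt{20}\,M<5M$.

On the horizontal segments, $\operatorname{Re}[(1+\epsilon(w))w^2]\le(-12+20\beta)M^2\le-2M^2$. They therefore contribute $O(M^3e^{-M^2})$. On the vertical segment $w=iu$, the exponential differs from $e^{-u^2/2}$ by at most $\beta u^2e^{-u^2/4}$. It follows that
$$\sqrt{2\pi}\,I_0=1+O(\beta)+o(1),\qquad\sqrt{2\pi}\,I_2=-1+O(\beta)+o(1)$$
as $M\to\infty$, uniformly in $y$ and in the law of $V$. Fix $c_0$ small enough, and then take $k$ above an absolute constant. We obtain $I_0>0>I_2$, and (12) proves the claim.

Now apply Step 2 with $S=\zeta$ and $q=q_0\mathbb 1_{[-M,M]}$, whose mass is at most $2M\le k$. Set $\tilde p=(\phi*\tilde q)\,\mathbb 1_{[-M/2,M/2]}$, which has order $2k+5$. For $|t|\le M/2$ we have $|\phi*(q_0-q)|(t)\le P(|\zeta|>M/2)$. Therefore
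$$\|p_V-\tilde p\|_1\le P(|V|>M/2)+M\|p_V-\phi*q_0\|_\infty+MP(|\zeta|>M/2)+\|\phi*(q-\tilde q)\|_1,$$
and every term is negligible. Let $\tilde g$ be the convolution of $\tilde p$ with the law of $H$. ∎

### Proof of Lemma 3

Let $h$ be the density of $\mathbf w^T\mathbf f$ under the law proportional to $\rho(\mathbf f)\ell(\mathbf w^T\mathbf f)$. By Prékopa's theorem, $h=\bar\rho\,\ell$ with $\bar\rho$ log-concave. We will choose $\tilde\ell$ supported inside the support of $h$, so the relative error to be bounded is $\int h\,|1-\tilde\ell/\ell|$. We use two facts.

* On any compact interval in the interior of this support, the height of $\log\ell$ above its chord is at most that of $\log h$. This holds because $\log\bar\rho$ is concave.
* If $t(u)$ is the quantile function of $h$, then $J(u)=h(t(u))$ is positive and concave on $(0,1)$, as in Bobkov (1996). Indeed, $t'=1/J$ and $J'(u)=(\log h)'(t(u))$, with right derivatives.

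**PF factor.** Put $\delta=\eta/4$ and $I=[t(\delta),t(1-\delta)]$. Concavity gives $J(u)\ge\min(u,1-u)\sup J$. Hence $h\ge\delta\sup h$ on $I$, and $\sup h\le1/(\delta|I|)$.

Let $\chi$ be the affine function that agrees with $\log\ell$ at the endpoints of $I$. Put $\ell_0=\ell e^{-\chi}$ and $d=\max_I\log\ell_0$. Then $\ell_0\ge1$ on $I$, and the first fact gives $d\le\log(1/\delta)$.

If $d\le\delta$, take $\tilde\ell=e^\chi\mathbb 1_I$. Its order is 3 and its error is at most $3\delta$.

If $d>\delta$, concavity gives $\log\ell_0(t)\le-d\operatorname{dist}(t,I)/|I|$ outside $I$. Therefore
$$\kappa_0:=\int\ell_0\le|I|\,(e^d+2/d)\le3|I|/\delta.$$
By Section 2.3, $g=\ell_0/\kappa_0$ is a PF density. Take $\tilde g$ from Lemma 2 with error $\delta^3/3$, and set $\tilde\ell=\kappa_0e^\chi\tilde g\,\mathbb 1_I$. This has order at most $C\log(1/\eta)$. Since $g\ge1/\kappa_0$ on $I$, its error is at most
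$$2\delta+\kappa_0\,(\sup h)\,\|g-\tilde g\|_1\le3\delta.$$

**General factor.** Let $N\ge2$. For $1\le j\le\lceil2\log_2N\rceil$, divide the block $[2^{-j-1},2^{-j}]$ and its reflection about $1/2$ into $N_j=\lceil N2^{-j/3}\rceil$ equal cells. Let $\log\tilde\ell$ interpolate $\log\ell$ linearly at the corresponding quantiles, and let $\tilde\ell=0$ beyond the extreme ones. The order is $O(N)$, and the omitted mass is at most $N^{-2}$.

By the first fact, a cell $[u,u']$ contributes an error of at most
$$(u'-u)\,\big(t(u')-t(u)\big)\,\big(J'(u)-J'(u')\big).$$
Put $J_j=J(2^{-j})$. On the $j$-th block, concavity and positivity give $J_j/2\le J\le2J_j$ and $-J(u)/(1-u)\le J'(u)\le J(u)/u$. So $t(u')-t(u)\le2(u'-u)/J_j$, and $J'$ decreases by at most $5\cdot2^jJ_j$ over the block. The block therefore contributes at most
$$10\cdot2^j\,(2^{-j-1}/N_j)^2\le3\cdot2^{-j/3}N^{-2}.$$
The reflected blocks are treated in the same way. The total error is $O(N^{-2})$, and we take $N=\lceil C\eta^{-1/2}\rceil$. ∎

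### Proof of Theorem 1

Let $T(t)=\exp(-e^t)=\int_t^\infty g$, where $g(t)=\exp(t-e^t)$ is a PF density. We use the multinomial–Poisson identity (see Baker, 1994)
$$S_r(\mathbf t)=\int e^u\prod_{i=1}^rT(u+t_i-t_1)\,du.\tag{13}$$
Put $\delta=\eta/4$ and $b=\log\log(1/\delta)$. Take $\tilde g$ from Lemma 2 with error $\delta^2/r$, and let
$$\tilde T(t)=\mathbb 1\{t\le b\}\int_t^\infty\tilde g.$$
For $t\le b$ we have $T(t)\ge\delta$, so $|\tilde T(t)/T(t)-1|\le\delta/r$. Let $F$ be the right side of (13) with $\tilde T$ in place of $T$. It is polyhedral of order at most $Cr\log(r/\eta)$.

Normalise the integrand of (13) to a density in $u$. Under this density, $\sum_ie^{u+t_i-t_1}$ is standard exponential. With probability $1-\delta$ it is at most $\log(1/\delta)$, and then every $u+t_i-t_1$ is at most $b$. Hence, for all $\mathbf t$,
$$1-2\delta\le(1-\delta)(1-\delta/r)^r\le F(\mathbf t)/S_r(\mathbf t)\le(1+\delta/r)^r\le1+2\delta.$$
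The second claim follows from Lemma 1. ∎

### Proof of Theorem 2 and Corollary 1

Put $\eta=\varepsilon/(4m)$ and $P_0=pL$. Replace the factors $\ell_i$ and $S_{r_j}$ by polyhedral functions one at a time, obtaining $P_1,\dots,P_N$ with $N\le m$.

For a softmax factor, use Theorem 1. For a univariate factor, use Lemma 3 with $\rho$ equal to the product of $p$, $L_0$ and all the other current factors. These are log-concave and real-valued, so $\rho$ is log-concave and integrable. Each step gives
$$\int|P_j-P_{j-1}|\le\eta\int P_{j-1}.$$
Thus every $P_j$ has a positive finite integral, and
$$\int|P_N-P_0|\le\big((1+\eta)^m-1\big)\,\mathbb EL\le\tfrac\varepsilon2\,\mathbb EL.$$

We have $P_N=pL_0F$, where $F$ is polyhedral of order
$$k\le Cm_p\log(1/\eta)+C\sum_jr_j\log(r_j/\eta)\le Cm\log(2m/\varepsilon).$$
For general log-concave $\ell_i$, the first term becomes $Cm_p\eta^{-1/2}$, and the total is at most $Cm^{3/2}\varepsilon^{-1/2}$. Applying Lemma 1 to $F$, with $d\nu=pL_0\,d\mathbf f$ and error $\frac\varepsilon2\mathbb EL$, gives the first inequality in (8).

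It follows that $|\mathbb E\tilde L-\mathbb EL|\le\varepsilon\,\mathbb EL$. Both posteriors have densities with respect to the prior process, so
$$2\,d_{TV}(\Pi_L,\Pi_{\tilde L})=\mathbb E\left|\frac L{\mathbb EL}-\frac{\tilde L}{\mathbb E\tilde L}\right|\le\frac{\mathbb E|L-\tilde L|+|\mathbb E\tilde L-\mathbb EL|}{\mathbb EL}\le2\varepsilon.$$
Finally, $\tilde L/\kappa$ has the form (1) with the stacked parameters. Proposition 1 identifies $\Pi_{\tilde L}$, and (5) gives Corollary 1. ∎

### Proof of Theorem 3

*1 implies 2.* After a change on a null set, $-\log L$ is a closed proper convex function. Hence $\log L=\inf_i\chi_i$ for countably many affine functions $\chi_i$. The polyhedral functions $\exp(\min_{i\le k}\chi_i)$ decrease to $L$ and are dominated by the $p$-integrable function $e^{\chi_1}$. By Lemma 1, $L$ is a limit in $L^1(p)$ of multiples of affine probit likelihoods. We conclude as in the last paragraph of the preceding proof.

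*2 implies 3.* Take marginals at $X$.

*3 implies 1.* Weak limits of log-concave probability measures are log-concave, and an absolutely continuous log-concave measure has a log-concave density (Borell, 1974). Use priors with $\mathbf f\sim N_n(0,jI)$ for $j=1,2,\dots$. Then $L(\mathbf f)e^{-|\mathbf f|^2/(2j)}$ equals a log-concave function $L_j$ almost everywhere. The function $\liminf_jL_j$ is log-concave and equals $L$ almost everywhere. ∎

### Counting univariate SUN distributions

We use two bounds of Lovász and Vempala (2007, Lemma 5.5 and Theorem 5.14).

* A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is at most $1/\sigma$.
* A log-concave density $h$ on $\mathbb R^d$ with mean zero and identity covariance satisfies $2^{-d}\le h(\mathbf v)/h(0)\le2^d$ for $|\mathbf v|\le1/9$.

**Lemma 5.** *Let $b\ge2$ and $\varepsilon\le1/8$. Let $g_1,\dots,g_N$ be densities on $\mathbb R$, bounded by $b$, each with mass at least $3/4$ on $[-b,b]$, and at pairwise total variation distance greater than $5\varepsilon$. If each is within $2\varepsilon$ of a $\mathrm{SUN}_{1,s}$ law, then*
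$$\log N\le C(s+1)^2\log\big(b(s+1)/\varepsilon\big).$$

*Proof.* Let $U$ have one of these SUN laws, with mean $\mu$ and standard deviation $\sigma$. Since $P(|U|\le b)\ge1/2$, the density bound gives $\sigma\le4b$. The interval $[\mu-2\sigma,\mu+2\sigma]$ has probability at least $3/4$. It therefore meets $[-b,b]$ and has $g_i$-mass at least $1/2$. With $B=9b$, we get $|\mu|\le B$ and $1/B\le\sigma\le B$.

Put $d=s+1$. By Section 2.1, $U$ is the first coordinate of a vector $V\in\mathbb R^d$ with density proportional to $e^{-Q}\mathbb 1_K$. Here $Q$ is quadratic with $Q(0)=0$, and $K=\{\mathbf v:\mathbf a_i^T\mathbf v\le\beta_i,\ i\le s\}$ with $|\mathbf a_i|=1$. After an affine map that preserves the first coordinate, $V$ has mean $(\mu,0,\dots,0)$ and covariance $\operatorname{diag}(\sigma^2,1,\dots,1)$.

In standardised coordinates, $Q$ differs from its value at the mean by at most $d$ on the ball of radius $1/9$. So its coefficients in the coordinates of $V$ are at most $CdB^3$ in absolute value. Each $\mathbf a_i^TV$ has density at most $B$, and $\beta_i\ge-B$ because $K$ contains the mean.

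Let $\varrho=4B\sqrt{d/\varepsilon}$. Since $E|V|^2\le2dB^2$, we have $P(|V|>\varrho)\le\varepsilon/8$. Record the coefficients of $Q$, the vectors $\mathbf a_i$ and the numbers $\min(\beta_i,\varrho)$. The record has $O(d^2)$ entries, each bounded by $(dB/\varepsilon)^C$.

Suppose the records of $V$ and $V'$ differ by at most $\delta$ in every entry. The part of $K\setminus K'$ in the ball $\{|\mathbf v|\le\varrho\}$ lies in $s$ slabs of width $2\sqrt d\,\varrho\delta$, and the same holds for $K'\setminus K$. So under both laws, the intersection of the ball with $K\cap K'$ has probability at least
$$1-\varepsilon/8-2d^{3/2}B\varrho\delta.$$
On this set $|Q-Q'|\le2d\varrho^2\delta$, so the ratio of the two conditional densities lies between $e^{-4d\varrho^2\delta}$ and $e^{4d\varrho^2\delta}$. For $\delta=(\varepsilon/(dB))^C$ with $C$ large, we obtain $d_{TV}(V,V')\le\varepsilon$.

The $N$ SUN laws are more than $\varepsilon$ apart. Their records therefore occupy distinct cubes of side $\delta$, and counting the cubes proves the lemma. ∎

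### Proof of Theorem 4

**(a)** Take $\mathbf f\sim N_m(0,\tau^2I)$ and one positive label at each input. As $\tau\to\infty$, the posterior of $\mathbf f/\tau$ converges in total variation to the law of a vector $V$ of independent half-normal variables. It suffices to show that no $U\sim\mathrm{SUN}_{m,s}$ with $s<m$ is within $\delta=0.002$ of $V$.

Suppose one is. In (3), choose $\mathbf b$ such that $\mathbf b^T\Lambda=0$ and $\zeta=\mathbf b^T\mathbf r_0$ is standard normal. Let $\mathbf u=\operatorname{Cov}(\mathbf r_0,\zeta)$. Then $\mathbf b^T\mathbf u=1$, $\mathbf b^TU=\mathbf b^T\xi+\zeta$, and $U-\mathbf u\zeta$ is independent of $\zeta$. Projecting on $\mathbf b$ gives
$$d_{TV}(U,U+\mathbf u)\ge d_{TV}(\zeta,\zeta+1)>0.38.$$
Put $\pi_i=P(V_i<|u_i|)$. Since the half-normal density is decreasing, $\pi_i=d_{TV}(V_i,V_i+u_i)$. Hence
$$\sum_i\pi_i\ge d_{TV}(V,V+\mathbf u)\ge0.38-2\delta.$$

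The law of $U\pm\mathbf u$ is that of $U$ reweighted by $e^{\pm\zeta-1/2}$. By the Cauchy–Schwarz inequality, each of $U\pm\mathbf u$ leaves the positive orthant with probability at most $\sqrt{e\delta}$. Therefore
$$0.85<1-\delta-2\sqrt{e\delta}\le P(V+\mathbf u\ge0,\ V-\mathbf u\ge0)=\prod_i(1-\pi_i)\le e^{-0.376}<0.7,$$
a contradiction.

For (b) and (c), take $n=1$. If the likelihood is a density $g$ and the prior is $N(0,\tau^2)$ with $\tau$ large, the posterior is within $\varepsilon$ of $g$. So it suffices to apply Lemma 5 to a large separated family of densities.

**(b)** Consider the $2^{k^2}$ PF densities of $T=\sum_{j=1}^kE_j/\lambda_j$, where
$$\lambda_j\in j+2^{-k-1}\{0,\dots,2^k-1\}.$$
They are bounded by 2 and have mean at most $k$, so we may take $b=4k$.

Let $P_\lambda(z)=\prod_j(1+z/\lambda_j)$, which equals $1/Ee^{-zT}$ for $z\ge0$. For $z=0,\dots,k$ we have $P_\lambda(z)\le\binom{2k}k\le4^k$. If two of the laws are at distance $\delta$, then $|P_\lambda-P_{\lambda'}|\le16^k\delta$ at these points. Lagrange interpolation gives, on $[-k-1,0]$,
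$$|P_\lambda-P_{\lambda'}|\le16^k\delta\sum_{i=0}^k\frac{(2k+1)^k}{i!\,(k-i)!}\le(96e)^k\delta.$$
Choose $j$ with $\lambda_j\ne\lambda_j'$. Then $P_\lambda(-\lambda_j)=0$. Since $|\lambda_i'-\lambda_j|\ge|i-j|/2$ for $i\neq j$,
$$|P_{\lambda'}(-\lambda_j)|\ge4^{-k}\,\frac{(j-1)!\,(k-j)!}{(k+1)!}\ge16^{-k}.$$
Hence $\delta\ge e^{-9k}$.

Take the largest $k$ with $e^{-9k}>5\varepsilon$. If dimension $s$ suffices for every member of the family, Lemma 5 gives $k^2\le C(s+1)^2(k+\log(s+1))$. For small $\varepsilon$, this forces $s\ge c\sqrt{\log(1/\varepsilon)}$.

**(c)** We use the classical packing of convex functions (Bronshtein, 1976). Divide $[0,1]$ into $k$ equal cells. For a set $\mathcal A$ of cells, let $\psi_{\mathcal A}$ be $-t^2$ on $[-1,1]$, replaced by its chord on each cell of $\mathcal A$. This function is concave. Put $u_{\mathcal A}=e^{\psi_{\mathcal A}}\mathbb 1_{[-1,1]}$ and $g_{\mathcal A}=u_{\mathcal A}/\kappa_{\mathcal A}$, where $\kappa_{\mathcal A}=\int u_{\mathcal A}\in[2/e,2]$. Then
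$$\|u_{\mathcal A}-u_{\mathcal B}\|_1\ge\frac{|\mathcal A\triangle\mathcal B|}{6ek^3}.$$
All the $u_{\mathcal A}$ agree on $[-1,0]$, so $|\kappa_{\mathcal A}^{-1}-\kappa_{\mathcal B}^{-1}|\le e\|g_{\mathcal A}-g_{\mathcal B}\|_1$. Hence $\|u_{\mathcal A}-u_{\mathcal B}\|_1\le C\|g_{\mathcal A}-g_{\mathcal B}\|_1$.

The Gilbert–Varshamov bound provides at least $e^{k/8}$ sets whose pairwise symmetric differences have size at least $k/4$. Their densities are at least $ck^{-2}$ apart. Take $k$ to be a sufficiently small constant multiple of $\varepsilon^{-1/2}$, rounded down, and $b=2$. If dimension $s$ suffices for all of them, Lemma 5 gives
$$\varepsilon^{-1/2}\le C(s+1)^2\log\big(2(s+1)/\varepsilon\big),$$
which proves the claim. ∎
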